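# Hedging without the forecast: ordinary trading gains and the Wick–Itô integral for fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study portfolios that trade at $N$ equidistant dates in a market driven by fractional Brownian motion with Hurst parameters in $(\frac12,1)$, and that use only the part of the observed past which is independent of the next increment. We prove that the Wick–Itô integral of square integrable adapted processes is exactly the $L^2$ closure of their ordinary trading gains. For a single fractional Brownian motion and sufficiently regular European claims, we show that their minimal hedging variance is $(\Lambda+o(1))/N$, with $\Lambda$ explicit. For a call option this holds if $H\le\frac23$. If $H>\frac23$ and positions obey a polynomial limit, the variance for the call has exact order $N^{-3(1-H)}(\log N)^{-3/2}$.

*AMS subject classifications.* Primary 60G22, 60H05; Secondary 91G20, 93E20.

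*Key words and phrases:* Fractional Brownian motion, Wick–Itô integral, self-financing portfolio, minimal variance hedging.

## 1 Introduction

Let $B=(B_1,\dots,B_m)$ consist of independent fractional Brownian motions with Hurst parameters $H_j\in(\frac12,1)$. Thus $B_j$ is a centered Gaussian process with
$$\mathbb E[B_j(s)B_j(t)]=\tfrac12\big(|s|^{2H_j}+|t|^{2H_j}-|t-s|^{2H_j}\big),\qquad s,t\in\mathbb R. \tag{1.1}$$

Biagini, Hu, Øksendal and Sulem [BHØS] give a maximum principle for systems driven by $B$. They apply it to minimal variance hedging in a market where gains are Wick–Itô integrals; see also [DHP], [HØ] and [BØ]. In general such an integral is not the money that a trader makes [BH], [SV]. The optimal hedge of [BHØS, Theorem 6.1] escapes this objection because it is deterministic. Deterministic processes are also used in [BHØS, Corollary 5.2] to remove the traces $\int D_t^\phi u(t)\,dt$ from the maximum principle. This suggests a question. *Are there enough random portfolios whose Wick gains are real gains to recover the whole theory, and how much variance do they leave?*

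With ordinary gains the market admits arbitrage [R], and simple portfolios give a free lunch with vanishing risk [C]. Exact arbitrage is excluded by a waiting time [C], by delayed information [D], or by simple trading [P], but these results do not supply replication prices. The pricing by hedging in [BSV1] relies on a nonzero quadratic variation. See [BSV2] for a survey. We know of no earlier class of ordinary portfolios for which the Wick prices have been shown to be the replication prices.

We answer the question by withholding one number per noise source at each date, namely the forecast of the next increment. Section 3 shows that the ordinary gains of the resulting *forecast-free* portfolios have the adapted Wick–Itô integral as their closure. It also shows that, in the driftless fractional Black–Scholes model, they replicate every square integrable claim in the $L^2$ limit, and that the Wick price is the only initial capital from which they can do so.

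Sections 4 and 5 treat claims $g(B(1))$ for $m=1$, assuming slightly more than one Malliavin derivative. Under a polynomial position limit, the minimal variance is bounded above and below by a term $\Lambda/N$, with a sharp constant, plus the variance of the chaos components of order beyond a multiple of $N^{2-2H}\log N$. Section 6 deduces a transition at $H=\frac23$ for the call option.

Several tools are borrowed. Our projection of integrands is modelled on the classical approximation of the Skorohod integral [N, Section 3.1]. Products of neighbouring increments are used to create a drift in the arbitrage of [BSV2, Example 3.9]. Filters with a vanishing moment come from the theory of quadratic variations [IL]. For Brownian motion, discrete hedging errors are analysed in [GT], and through Hermite expansions in [GH].

## 2 Preliminaries

The facts in this section can be found in [J, Chapters 3 and 4] and [N, Sections 1.3, 1.4 and 5.2].

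We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, or of $L^2([0,T]\times\Omega)$ for processes. Let $\mathcal H$ be the closed linear span of all $B_j(t)$, $t\in\mathbb R$. Let $\mathcal H_t$ be the span of those with time in $[0,t]$, and put $\mathcal F_t=\sigma(\mathcal H_t)$. The component of $X$ in the $n$th chaos is $X^{[n]}$. For $x\in\mathcal H$ we put $\mathcal E(x)=\exp(x-\frac12\|x\|^2)$.

Wick products of elements of $\mathcal H$ satisfy
$$\langle x_1\diamond\cdots\diamond x_n,\;y_1\diamond\cdots\diamond y_n\rangle=\sum_{\pi\in S_n}\prod_k\langle x_k,y_{\pi(k)}\rangle. \tag{2.1}$$
If $\Pi$ is the orthogonal projection onto a closed subspace $\mathcal K\subset\mathcal H$, then
$$\mathbb E[x_1\diamond\cdots\diamond x_n\mid\sigma(\mathcal K)]=\Pi x_1\diamond\cdots\diamond\Pi x_n. \tag{2.2}$$
Symmetrization of tensors is a contraction. Hence, for $X_i$ in the $a$th chaos and $Y_i$ in the $b$th,
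$$\Big\|\sum_iX_i\diamond Y_i\Big\|^2\le\binom{a+b}{a}\sum_{i,j}\langle X_i,X_j\rangle\langle Y_i,Y_j\rangle. \tag{2.3}$$

Let $\phi_j(s,t)=H_j(2H_j-1)|s-t|^{2H_j-2}$ and $D^\phi_{j,t}=\int\phi_j(s,t)D_{j,s}\,ds$. A process $u\in L^2([0,T]\times\Omega;\mathbb R^m)$ is *Wick–Itô integrable* if there is $\delta(u)=\int_0^Tu\,\delta B\in L^2(\Omega)$ such that
$$\mathbb E[\delta(u)Y]=\sum_j\mathbb E\int_0^Tu_j(t)D^\phi_{j,t}Y\,dt \tag{2.4}$$
for all polynomials $Y$ in values of $B$. The operator $\delta$ is closed, and its values have mean zero. For integrable $u$ we have $\delta(u)^{[n+1]}=\delta(u^{[n]})$. Moreover,
$$\|\delta(u)\|^2\le C\sum_n(n+1)\|u^{[n]}\|^2, \tag{2.5}$$
and $u$ is integrable whenever the right side is finite. For step processes in a finite chaos, $\delta(u)$ is the Riemann sum formed with Wick products.

Finally, let $m=1$ and $x(t)=w+\int_s^tk\,dB$, where $w\in\mathcal H$ and $k$ is bounded and deterministic. For $X$ in a finite chaos,
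$$X\diamond\big(x(t)^{\diamond n}-w^{\diamond n}\big)=\int_s^tn\,k\,X\diamond x^{\diamond(n-1)}\,\delta B,\qquad \mathcal E(x(t))-\mathcal E(w)=\int_s^tk\,\mathcal E(x)\,\delta B. \tag{2.6}$$
Tested against $\mathcal E(y)$, both identities reduce to the fundamental theorem of calculus.

## 3 Forecast-free portfolios

Put $t_i=iT/N$, $I_i=(t_{i-1},t_i]$ and $d_i=B(t_i)-B(t_{i-1})$. Let $\mathcal K_i$ be the space of linear combinations of the components of $d_1,\dots,d_{i-1}$ that are uncorrelated with every component of $d_i$. Within the span of the observed increments, it is the orthogonal complement of the forecasts $\mathbb E[d_{i,j}\mid d_1,\dots,d_{i-1}]$, $1\le j\le m$. Let $\Pi_i$ be the projection onto $\mathcal K_i$, and put $\mathcal G_i=\sigma(\mathcal K_i)$.

**Definition 3.1** A process $u=\sum_{i=1}^N\theta_i1_{I_i}$ is *forecast-free*, written $u\in\mathcal A_N$, if $\theta_i\in L^2(\mathcal G_i;\mathbb R^m)$ for every $i$. Its *gain* is
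$$G(u)=\sum_{i=1}^N\theta_i\cdot d_i. \tag{3.1}$$

The products in (3.1) are ordinary products. With a bond of constant price and stock prices $B$, the self-financing portfolio with capital $z$ and holdings $\theta_i$ has terminal value $z+G(u)$.

**Lemma 3.2**

a) *If $u\in\mathcal A_N$, then $u$ is Wick–Itô integrable and $G(u)=\delta(u)$. Moreover $u^{[n]}\in\mathcal A_N$ and $G(u)^{[n+1]}=G(u^{[n]})$.*

b) *Conversely, let $m=1$ and let $\theta$ be a square integrable function of $d_1,\dots,d_{i-1}$. If $\delta(\theta1_{I_i})=\theta d_i$, then $\theta$ is $\mathcal G_i$-measurable.*

**Proof** a) By (2.2), $u^{[n]}\in\mathcal A_N$. Since $d_i\perp\mathcal K_i$, the ordinary and Wick products of $\theta_i^{[n]}$ with $d_i$ agree. Since $d_i$ is independent of $\mathcal G_i$, the map $G$ is continuous on $\mathcal A_N$. Sum over $n$ and use that $\delta$ is closed.

b) Put $\Phi(y)=\mathbb E[\theta\mathcal E(y)]$. Testing $\delta(\theta1_{I_i})$ against $\mathcal E(y)$ gives $\langle d_i,y\rangle\Phi(y)$. Testing $\theta d_i$ gives the same term plus the derivative of $\Phi$ along $d_i$. So $\Phi$ is constant along $d_i$. It is also constant along directions orthogonal to $d_1,\dots,d_{i-1}$. Together these directions span $\mathcal K_i^\perp$. Hence $\Phi(y)=\Phi(\Pi_iy)$, which means that $\theta=\mathbb E[\theta\mid\mathcal G_i]$. $\square$

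The orthogonal projection onto $\mathcal A_N$ is
$$\mathsf E_Nu=\sum_i\mathbb E\Big[\frac NT\int_{I_i}u(t)\,dt\;\Big|\;\mathcal G_i\Big]1_{I_i}.$$
The next lemma shows that little information is lost by withholding the forecast.

**Lemma 3.3**

a) *If $x\in\mathcal H_s$, then $\max_{i:\,t_{i-1}\ge s}\|x-\Pi_ix\|\to0$ as $N\to\infty$.*

b) *If $u$ is adapted and square integrable, then $\mathsf E_Nu\to u$.*

**Proof** a) By linearity and density we may take $x=B_j(s')$ with $0<s'\le s$. Let $t_k$ be the last date not after $s'$. Then
$$B_j(t_k)-\frac{\langle B_j(t_k),d_{i,j}\rangle}{\langle d_{i-1,j},d_{i,j}\rangle}\,d_{i-1,j}\in\mathcal K_i.$$
The numerator is $O(1/N)$ and the denominator equals $(2^{2H_j-1}-1)(T/N)^{2H_j}$. So this vector is within $O(N^{-H_j}+N^{H_j-1})$ of $x$.

b) By density it suffices to treat one coordinate of the form $x^{\diamond n}1_{(s,t]}$ with $x\in\mathcal H_s$. By a), this is the limit of the forecast-free processes $\sum_{I_i\subset(s,t]}(\Pi_ix)^{\diamond n}1_{I_i}$. $\square$

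**Theorem 3.4 (The Wick–Itô integral as a closure of ordinary gains)** *Let $U\subset\mathbb R^m$ be closed and convex, let $u\in L^2([0,T]\times\Omega;\mathbb R^m)$ and let $Y\in L^2(\Omega)$. The following are equivalent.*

(i) *$u$ is adapted, $U$-valued and Wick–Itô integrable, and $\delta(u)=Y$.*

(ii) *There are $U$-valued $u^N\in\mathcal A_N$ such that $u^N\to u$ and $G(u^N)\to Y$ in $L^2$.*

**Proof** Lemma 3.2 and the closedness of $\delta$ show that (ii) implies (i).

Assume (i), and let $P_\eta u=\sum_ne^{-n\eta}u^{[n]}$ for $\eta>0$. This operator preserves $\mathcal A_N$. By Mehler's formula it is an average, as is $\mathsf E_N$, so $P_\eta\mathsf E_Nu$ is $U$-valued. By (2.5), $\delta P_\eta$ is bounded. Lemma 3.3 therefore gives
$$P_\eta\mathsf E_Nu\to P_\eta u,\qquad G(P_\eta\mathsf E_Nu)\to\delta(P_\eta u)=\sum_ne^{-n\eta}Y^{[n+1]}.$$
These limits tend to $u$ and $Y$ as $\eta\to0$. Take $\eta=\eta_N\to0$ slowly enough. $\square$

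The choice $m=2$, $U=\{(v,v):v\in\mathbb R\}$ gives the incomplete market of [BHØS, Section 6].

**Corollary 3.5** *For every $F\in L^2(\Omega)$, the infimum of $\mathbb E\big[(F-z-\int_0^Tv\,(\delta B_1+\delta B_2))^2\big]$ over $z\in\mathbb R$ and adapted $v$ with $(v,v)$ Wick–Itô integrable is the limit, as $N\to\infty$, of the corresponding infima over forecast-free portfolios with ordinary gains.*

The same portfolios work in the geometric model of [HØ].

**Theorem 3.6 (Wick prices are replication prices)** *Let $m=1$, $\sigma>0$ and $S(t)=\exp(\sigma B(t)-\frac12\sigma^2t^{2H})$. For $u\in\mathcal A_N$ put $G_S(u)=\sum_i\theta_i(S(t_i)-S(t_{i-1}))$. Then $\mathbb E[G_S(u)]=0$. For $F\in L^2(\mathcal F_T)$ and $z\in\mathbb R$, there are $u^N\in\mathcal A_N$ with $z+G_S(u^N)\to F$ in $L^2$ if and only if $z=\mathbb E[F]$.*

**Proof** By (2.2), $\mathbb E[S(t)\mid\mathcal G_i]=\mathcal E(\sigma\Pi_iB(t))$. Since $\Pi_id_i=0$, this is the same at $t_{i-1}$ and at $t_i$. So gains have mean zero, and $z=\mathbb E[F]$ is necessary.

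The claims that can be approximated form a closed linear space. It therefore suffices to treat $F=\mathcal E(x(T))$, where $x(t)=\int_0^tk\,dB$ and $k$ is continuous. Put
$$y_i=\Pi_i\big(x(t_{i-1})-\sigma B(t_{i-1})\big),\qquad w_i=y_i+\sigma B(t_{i-1}),$$
$$\theta_i=\sigma^{-1}k(t_i)\,e^{-\sigma\langle y_i,B(t_{i-1})\rangle}\,\mathcal E(y_i).$$
Since $y_i\perp d_i$, (2.6) gives
$$\theta_i\big(S(t_i)-S(t_{i-1})\big)=\frac{k(t_i)}\sigma\big(\mathcal E(w_i+\sigma d_i)-\mathcal E(w_i)\big)=\int_{I_i}k(t_i)\,\mathcal E\big(w_i+\sigma(B(t)-B(t_{i-1}))\big)\,\delta B(t).$$
Lemma 3.3 a) and the uniform continuity of $x-\sigma B:[0,T]\to\mathcal H$ show that $\max_i\|w_i-x(t_{i-1})\|\to0$. The map $\mathcal E$ is Lipschitz on bounded sets for the norm $(\sum_n(n+1)\|X^{[n]}\|^2)^{1/2}$. By (2.5), the gains converge to $\int_0^Tk\,\mathcal E(x)\,\delta B=F-1$. $\square$

## 4 Hedging a Wick power

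From now on $m=1$, the stock price is $B$, and $T=1$. Other horizons follow by scaling. Put $b_i=B(t_i)$, and $\xi_i=N^Hd_i$ for $i\in\mathbb Z$. The covariance $\rho(k)=\langle\xi_k,\xi_0\rangle$ is positive and strictly decreasing in $|k|$, with
$$\rho(k)\le C(1+|k|)^{2H-2},\qquad|\rho(k+1)-\rho(k)|\le C(1+|k|)^{2H-3}. \tag{4.1}$$

An integral without limits will denote the average over $\lambda\in[-\pi,\pi]$. Let $e_k(\lambda)=\exp(\sqrt{-1}\,k\lambda)$, and let $f$ be the spectral density, so that $\rho(k)=\int e_kf$. It is even, and $f(\lambda)\asymp|\lambda|^{1-2H}$ on $[-\pi,\pi]$; see [ST, Section 7.2]. In particular $1/f$ is bounded and nonconstant. Define
$$\beta=\frac{\int f^{-1}}{\int f^{-2}},\qquad v_H=2\left(1-\frac{(\int f^{-1})^2}{\int f^{-2}}\right)^{-1}. \tag{4.2}$$
Then $\int(1-\beta/f)=\int(1-\beta/f)^2=2/v_H$.

Let $z_t$ be the component of $B(1)$ orthogonal to all increments of $B$ within $[t,1]$. It is also the corresponding component of $B(t)$. Put
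$$h(t)=Ht^{2H-1},\qquad r(t)=\|z_t\|^2=\operatorname{Var}\big(B(1)\mid B(s)-B(t),\ t\le s\le1\big). \tag{4.3}$$
The function $r$ is nondecreasing, and $r(t)\le t^{2H}\le t$. Uniformly in $1\le i\le N$,
$$\langle b_{i-1},d_i\rangle=\tfrac12\big(t_i^{2H}-t_{i-1}^{2H}-N^{-2H}\big)=\frac{h(t_i)+o(1)}N. \tag{4.4}$$

We shall show that for $n\ge2$ the minimal variance for the claim $B(1)^{\diamond n}$ is $(\lambda_n+o(1))/N$, where
$$\lambda_n=v_H\,n!\,n(n-1)\int_0^1h(t)^2r(t)^{n-2}\,dt. \tag{4.5}$$

A *filter* is a function $p$ with $\int|p|^2f<\infty$ and $p(-\lambda)=\overline{p(\lambda)}$. We write $p_i\in\mathcal H$ for the image of $e_ip$ under the isometry $e_j\mapsto\xi_j$. Thus $\langle p_i,q_j\rangle=\int e_{i-j}\,p\bar qf$.

**Lemma 4.1** *Let $p,q$ be filters such that $pf$ and $q$ are bounded. For an interval $J\subset(0,1]$ put*
$$Q_J=N^{-1/2}\sum_{t_i\in J}p_i\diamond q_i,\qquad W(p,q)=2\int(\operatorname{Re}p\bar q)^2f^2.$$

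a) *The stationary sequence $p_i\diamond q_i$ has a continuous spectral density, whose value at $0$ is $W(p,q)$.*

b) *With $\partial_x(p_i\diamond q_i)=\langle x,p_i\rangle q_i+\langle x,q_i\rangle p_i$, we have $\sup_{\|x\|\le1}\|\partial_xQ_J\|\to0$.*

c) *For fixed $x,x'\in\mathcal H$ and $k\ge0$,*
$$\langle x^{\diamond k}\diamond Q_J,\;x'^{\diamond k}\diamond Q_{J'}\rangle\to k!\,\langle x,x'\rangle^k\,|J\cap J'|\,W(p,q).$$

**Proof** a) By (2.1) the spectral density is
$$(|p|^2f)*(|q|^2f)+(p\bar qf)*(q\bar pf).$$
Each term convolves a bounded function with an integrable one, so it is continuous. The value at $0$ is $\int(|p\bar q|^2+(p\bar q)^2)f^2=W(p,q)$.

b) Since $|p|^2f$ and $q$ are bounded, (4.1) gives
$$\Big\|\sum_{i=1}^N\alpha_ip_i\Big\|^2\le C\sum\alpha_i^2,\qquad\Big\|\sum_{i=1}^N\alpha_iq_i\Big\|^2\le CN^{2H-1}\sum\alpha_i^2.$$
These bounds and their duals yield $\|\partial_xQ_J\|\le CN^{H-1}\|x\|$.

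c) By a) and Fejér's theorem, $\|Q_J\|^2\to|J|\,W(p,q)$ for every interval $J$. Polarization gives the case $k=0$. In general, apply (2.1). The pairings that match both factors of $Q_J$ with those of $Q_{J'}$ contribute $k!\langle x,x'\rangle^k\langle Q_J,Q_{J'}\rangle$. The others contribute fixed multiples of $\langle\partial_{x'}Q_J,\partial_xQ_{J'}\rangle$ and $\langle\partial_{x'}Q_J,x'\rangle\langle\partial_xQ_{J'},x\rangle$. These tend to zero by b). $\square$

For the lower bound we construct random variables that are exactly orthogonal to every gain.

**Proposition 4.2** *For $n\ge2$,*
$$\liminf_{N\to\infty}N\inf_{u\in\mathcal A_N}\|B(1)^{\diamond n}-G(u)\|^2\ge\lambda_n.$$

**Proof** Let $f_-=\sum_{k\ge1}\rho(k)e_{-k}$. Split the series at $k=1/|\lambda|$ and apply Abel summation to the tail. This bounds all partial sums by $C|\lambda|^{1-2H}$. Hence the series converges in $L^1$, $|f_-|\le Cf$, and $2\operatorname{Re}f_-=f-1$. Take
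$$p=\frac1f,\qquad q=\frac{f_-+(1-\beta)/2}f.$$
Lemma 4.1 applies, with $W(p,q)=\frac12\int(1-\beta/f)^2=1/v_H$. Also
$$\langle p_i,\xi_j\rangle=1_{\{i=j\}},\qquad\langle q_i,\xi_j\rangle=\begin{cases}\rho(i-j),&j<i,\\(1-\beta)/2,&j=i,\\0,&j>i.\end{cases} \tag{4.6}$$
In particular, $\langle p_i,y\rangle=0$ and $\langle q_i,y\rangle=\langle\xi_i,y\rangle=0$ for $y\in\mathcal K_i$.

Let $s\le t_i$. We claim that $z_s^{\diamond(n-2)}\diamond p_i\diamond q_i$ is orthogonal to every gain. By Lemma 3.2 it suffices to test it, using (2.1), against $y^{\diamond(n-1)}\diamond\xi_j$ with $y\in\mathcal K_j$ and $1\le j\le N$.

- If $j<i$, then $p_i$ is orthogonal to $y$ and $\xi_j$.
- If $j>i$, then $\xi_j$ is orthogonal to $z_s$, $p_i$ and $q_i$.
- If $j=i$, every pairing matches at least one of $p_i,q_i$ with $y$.

This proves the claim.

Fix a partition $0=s_0<\dots<s_M=1$. Put $J_k=(s_{k-1},s_k]$, let $\bar h_k$ be the mean of $h$ on $J_k$, and set
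$$Z=\sum_k\bar h_k\,z_{s_{k-1}}^{\diamond(n-2)}\diamond Q_{J_k},\qquad\Sigma=\sum_k\bar h_k^2\,|J_k|\,r(s_{k-1})^{n-2}.$$
Then $Z$ is orthogonal to all gains, and $\|Z\|^2\to(n-2)!\,\Sigma/v_H$ by Lemma 4.1. By (4.6) and (4.4),
$$\langle B(1),p_i\rangle\langle B(1),q_i\rangle=\langle b_{i-1},d_i\rangle+\tfrac12(1-\beta)N^{-2H}=\frac{h(t_i)+o(1)}N.$$
Since $\langle B(1),z_s\rangle=r(s)$, we get $\sqrt N\langle B(1)^{\diamond n},Z\rangle\to n!\,\Sigma$. By the Cauchy–Schwarz inequality, the lower limit in the statement is at least $v_H\,n!\,n(n-1)\Sigma$. Let the mesh of the partition tend to zero. $\square$

We now construct hedges. Call $p=\sum_{k=1}^\ell\nu_ke_{-k}$, with real $\nu_k$, a *trading filter* if
$$\sum_k\nu_k=0,\qquad\sum_k\nu_k\rho(k)=1.$$
Then $p_i=\sum_k\nu_k\xi_{i-k}$ satisfies $\langle p_i,\xi_i\rangle=1$. Also $pf$ is bounded, because $p(0)=0$. One example is $(e_{-1}-e_{-2})/(\rho(1)-\rho(2))$.

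**Lemma 4.3** *There are trading filters with $W(p,1)$ arbitrarily close to $v_H$.*

**Proof** The function $\psi=\frac12v_H(1-\beta/f)$ satisfies $\int\psi=1$, $\int\psi/f=0$ and $2\int\psi^2=v_H$.

Consider the functions $\gamma f$, where $\gamma$ is a real cosine polynomial with $\gamma(0)=0$. They are dense among the real even $L^2$ functions, since $(1-\cos\lambda)f$ is bounded and positive almost everywhere. A dense linear subspace meets each closed affine subspace of finite codimension in a dense subset. So we can approximate $\psi$ by such $\gamma f$ with $\int\gamma f=1$ and $\int\gamma=0$. Writing $\gamma=\sum_{k\ge1}\nu_k\cos k\lambda$ gives a trading filter with $W(p,1)=2\int(\gamma f)^2$. $\square$

Given a trading filter, put
$$w_i=\langle b_{i-1},\xi_i\rangle\,p_i\quad(i>\ell),\qquad w_i=b_{i-1}\quad(i\le\ell).$$
Then $b_{i-1}-w_i\in\mathcal K_i$. The *basic hedge* of $B(1)^{\diamond n}$ is the forecast-free portfolio
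$$\theta_i=n\,(b_{i-1}-w_i)^{\diamond(n-1)}. \tag{4.7}$$
Write $B(1)^{\diamond n}=\sum_i(b_i^{\diamond n}-b_{i-1}^{\diamond n})$ and apply Taylor's formula. The error $B(1)^{\diamond n}-\sum_i\theta_id_i$ equals $R'+R''$, where
$$\begin{aligned}R'&=n(n-1)\sum_i\int_0^1(1-\zeta)\,(b_{i-1}+\zeta d_i)^{\diamond(n-2)}\diamond d_i\diamond d_i\,d\zeta,\\R''&=n(n-1)\sum_i\int_0^1(b_{i-1}-\zeta w_i)^{\diamond(n-2)}\diamond w_i\diamond d_i\,d\zeta.\end{aligned} \tag{4.8}$$

**Lemma 4.4** *Put $\varepsilon=N^{2H-2}$. There is a constant $C$, depending only on $H$ and the filter, such that for $2\le n\le N$,*
$$\|R'+R''\|^2\le C\,n!\,\frac nN\,e^{Cn\varepsilon},\qquad\|\theta_i\|^2\le n!\,n\,e^{Cn\varepsilon}.$$

**Proof** Fix $\zeta\in[0,1]$. It suffices to bound $\sum_iT_i$, where
$$T_i=n(n-1)\,x_i^{\diamond(n-2)}\diamond\pi_i\diamond d_i,\qquad x_i=b_{i-1}\pm\zeta\pi_i,$$
and either $\pi_i=d_i$ for all $i$ or $\pi_i=w_i$ for all $i$. Note that $1/N\le\varepsilon\le1$. The symmetric $N\times N$ matrix
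$$A_{ij}=(1+|i-j|)^{2H-3}+N^{1-2H}(1+|i-j|)^{2H-2}$$
has entries and row sums bounded uniformly in $N$.

By (4.4), $|\langle b_{i-1},\xi_i\rangle|\le CN^{H-1}$. Together with (4.1) and $\sum\nu_k=0$, this gives
$$|\langle d_i,d_j\rangle|\le C\min\Big(\frac{A_{ij}}N,\frac1{\varepsilon N^2}\Big),\qquad|\langle\pi_i,d_j\rangle|\le C\frac{A_{ij}}N,\qquad|\langle\pi_i,\pi_j\rangle|\le C\varepsilon A_{ij}.$$
The third bound follows from the second, since $\pi_j$ combines boundedly many neighbouring increments with coefficients $O(\varepsilon N)$. Summing the first two bounds over $j$ shows that $\langle d_i,b_j\rangle$ and $\langle\pi_i,b_j\rangle$ are $O(1/N)$. Hence
$$|\langle d_i,x_j\rangle|\le\frac CN,\qquad|\langle\pi_i,x_j\rangle|\le C\Big(\frac1N+\varepsilon A_{ij}\Big),\qquad\|x_i\|^2\le t_i+C\varepsilon\le e^{t_i-1+C\varepsilon}.$$
The last inequality, with $x_i=b_{i-1}-w_i$, proves the bound on $\theta_i$.

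Now $T_i$ is the second derivative of $x\mapsto x^{\diamond n}$ at $x_i$ in the directions $\pi_i,d_i$. So $\langle T_i,T_j\rangle$ is the corresponding fourth derivative of $n!\langle x,x'\rangle^n$, and
$$|\langle T_i,T_j\rangle|\le n!\sum_{k=2}^{\min(4,n)}n^k\,|\langle x_i,x_j\rangle|^{n-k}\,|S_k|,$$
where
$$\begin{aligned}S_2={}&\langle\pi_i,\pi_j\rangle\langle d_i,d_j\rangle+\langle\pi_i,d_j\rangle\langle d_i,\pi_j\rangle,\\S_3={}&\langle\pi_i,\pi_j\rangle\langle d_i,x_j\rangle\langle x_i,d_j\rangle+\langle\pi_i,d_j\rangle\langle d_i,x_j\rangle\langle x_i,\pi_j\rangle\\&+\langle d_i,\pi_j\rangle\langle\pi_i,x_j\rangle\langle x_i,d_j\rangle+\langle d_i,d_j\rangle\langle\pi_i,x_j\rangle\langle x_i,\pi_j\rangle,\\S_4={}&\langle\pi_i,x_j\rangle\langle d_i,x_j\rangle\langle x_i,\pi_j\rangle\langle x_i,d_j\rangle.\end{aligned}$$
The preceding bounds give
$$|S_2|\le C\frac{A_{ij}}{N^2},\qquad|S_3|\le C\varepsilon\frac{A_{ij}}{N^2},\qquad|S_4|\le C\Big(\varepsilon^2\frac{A_{ij}}{N^2}+\frac1{N^4}\Big).$$
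Put $\omega_i=e^{-n(1-t_i)/2}$ and absorb powers of $n\varepsilon$ into the exponential. We obtain
$$|\langle T_i,T_j\rangle|\le C\,n!\,e^{Cn\varepsilon}\,\omega_i\omega_j\Big(\frac{n^2}{N^2}A_{ij}+\frac{n^4}{N^4}\Big).$$
Since $\sum\omega_i^2\le\sum\omega_i\le CN/n$, the sum over $i,j$ is at most $C\,n!\,e^{Cn\varepsilon}(n/N+n^2/N^2)$. $\square$

To reach the constant $\lambda_n$, we use later trades to hedge part of the error made by earlier ones.

**Proposition 4.5** *Let $n\ge2$ and $\eta>0$. There are $u^N\in\mathcal A_N$, with positions in the $(n-1)$th chaos and bounded in $L^2$ uniformly in $i$ and $N$, such that*
$$\limsup_{N\to\infty}N\|B(1)^{\diamond n}-G(u^N)\|^2\le\lambda_n+\eta.$$

**Proof** Fix a trading filter $p$ and start from the basic hedge. Constants may now depend on $n$ and $p$. By (2.3),
$$\|R'\|^2\le CN^{1-4H}\sum_{k=1}^Nk^{4H-4}=o(1/N).$$
By (2.3) and Lemma 4.1 a), any $X_i$ in the $(n-2)$th chaos satisfy
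$$\Big\|N^{-1/2}\sum_{i=1}^NX_i\diamond p_i\diamond\xi_i\Big\|\le C\max_i\|X_i\|. \tag{4.9}$$
The terms of $R''$ with $i\le\ell$ have norm $O(N^{-2H})$. For $i>\ell$ we have $w_i\diamond d_i=\langle b_{i-1},d_i\rangle\,p_i\diamond\xi_i$, and $\max_i\|w_i\|\to0$.

Take a partition into intervals $J_k=(s_{k-1},s_k]$ as before. Let $Q_k$ be $Q_{J_k}$ for the pair $(p,1)$, with the terms $i\le\ell$ omitted. The omission does not affect the limits in Lemma 4.1. By (4.4) and (4.9),
$$\limsup_N\Big\|\sqrt N(R'+R'')-n(n-1)\sum_kh(s_k)\,B(s_k)^{\diamond(n-2)}\diamond Q_k\Big\|\le C\Delta, \tag{4.10}$$
where $\Delta$ is the largest oscillation in $L^2$ of $h(t)B(t)^{\diamond(n-2)}$ on an interval $J_k$.

Choose deterministic step functions $\chi_k$, vanishing on $[0,s_k]$, such that
$$x_k(t)=B(s_k)+\int_{s_k}^t\chi_k\,dB,\qquad t\ge s_k,$$
has $x_k(1)$ as close to $z_{s_k}$ as we wish. We claim that
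$$\big(B(s_k)^{\diamond(n-2)}-x_k(1)^{\diamond(n-2)}\big)\diamond Q_k \tag{4.11}$$
differs by $o(1)$ in $L^2$ from the gain of a forecast-free portfolio with positions bounded in $L^2$.

For $n=2$ the expression is zero. For $n\ge3$, (2.6) shows that it equals $\delta(Q_k\diamond v)$, where $v=-(n-2)\chi_kx_k^{\diamond(n-3)}$ is adapted and does not depend on $N$. Suppose $t_{i-1}\ge s_k$. Then $Q_k$ is a function of $d_1,\dots,d_{i-1}$, and $\mathcal K_i$ has codimension one in their span. Let $e$ be its unit normal there. The Gaussian Poincaré inequality in the variable $e$, together with Lemma 4.1 b), gives
$$\|Q_k-\mathbb E[Q_k\mid\mathcal G_i]\|\le\|\partial_eQ_k\|\to0$$
uniformly in $i$. By Lemma 3.3 b) and (2.3), the forecast-free process
$$\sum_{i:\,t_{i-1}\ge s_k}\mathbb E[Q_k\mid\mathcal G_i]\diamond(\mathsf E_Nv)\,1_{I_i}$$
differs from $Q_k\diamond v$ by $o(1)$. Its positions are bounded in $L^2$. Now (2.5) proves the claim.

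Add these portfolios to the basic hedge, with weights $N^{-1/2}n(n-1)h(s_k)$. The new error satisfies (4.10) with $B(s_k)$ replaced by $x_k(1)$. By Lemma 4.1 c), the squared norm of its main term tends to
$$W(p,1)\,n!\,n(n-1)\sum_kh(s_k)^2\,|J_k|\,\|x_k(1)\|^{2(n-2)}.$$
To finish, choose first $p$ by Lemma 4.3, then a fine partition, and then the $\chi_k$. $\square$

## 5 The asymptotic minimal variance

Consider a European claim
$$F=g(B(1))=\sum_{n\ge0}c_nB(1)^{\diamond n},\qquad a_n=n!\,c_n^2,\qquad\tau(x)=\sum_{n>x}a_n.$$
We assume that
$$\sum_nn^\alpha a_n<\infty\quad\text{for some }\alpha>1. \tag{5.1}$$
Fix $\kappa>0$ and define
$$V_N=\inf\Big\{\mathbb E\big[(F-z-G(u))^2\big]:\ z\in\mathbb R,\ u\in\mathcal A_N,\ \max_i\|\theta_i\|\le N^\kappa\Big\}. \tag{5.2}$$
Let $V_N^\infty\le V_N$ be the same infimum without the position limit. Finally, put
$$\Lambda=\sum_{n\ge2}c_n^2\lambda_n=v_H\int_0^1h(t)^2\sum_{n\ge2}n(n-1)\,a_n\,r(t)^{n-2}\,dt. \tag{5.3}$$
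Since $h\le1$ and $r(t)\le t$, we have $\Lambda\le v_H\sum na_n<\infty$.

**Theorem 5.1 (Minimal variance of forecast-free hedging)** *Assume (5.1), and put $L_N=N^{2-2H}\log N$. There are positive constants $C_1,C_2$, depending only on $H$, $\alpha$ and $\kappa$, such that as $N\to\infty$,*
$$\frac{\Lambda+o(1)}N+\tau(C_2L_N)\;\le\;V_N\;\le\;\frac{\Lambda+o(1)}N+\tau(C_1L_N). \tag{5.4}$$
*Moreover $\liminf_NNV_N^\infty\ge\Lambda$.*

**Proof** We begin with the upper bound. Fix one trading filter, and let $C$ and $\varepsilon$ be as in Lemma 4.4. Choose $C_1$ with $CC_1=(2-2H)(\alpha-1)$. If $n\le1/\varepsilon$, then $e^{Cn\varepsilon}\le e^C$. If $1/\varepsilon<n\le C_1L_N$, then $e^{Cn\varepsilon}\le N^{CC_1}\le n^{\alpha-1}$. Also $C_1L_N\le N$ for large $N$.

Fix $n_0\ge2$ and $\eta>0$. Take $z=c_0$ and hedge the components of $F$ separately:

- for $n=1$, hold $c_1$ shares;
- for $2\le n\le n_0$, use $c_n$ times the portfolio of Proposition 4.5;
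- for $n_0<n\le C_1L_N$, use $c_n$ times the basic hedge;
- leave the remaining components unhedged.

Positions for different $n$ are orthogonal. By Lemma 4.4 and (5.1), their sum is bounded in $L^2$ uniformly in $i$ and $N$. So the position limit holds for large $N$. The errors are also orthogonal, and therefore
$$\limsup_NN\big(V_N-\tau(C_1L_N)\big)\le\sum_{n=2}^{n_0}c_n^2(\lambda_n+\eta)+C'\sum_{n>n_0}n^\alpha a_n.$$
Let $\eta\to0$ and then $n_0\to\infty$.

We turn to the lower bounds. By Lemma 3.2 and Proposition 4.2, the chaoses of orders $2,\dots,n_0$ contribute at least $N^{-1}\big(\sum_{n=2}^{n_0}c_n^2\lambda_n+o(1)\big)$ to the squared error, uniformly over $\mathcal A_N$. This proves the assertion about $V_N^\infty$.

Now put $L=C_2L_N$ and $F^>=\sum_{n>L}F^{[n]}$. The chaoses of order above $L$ contribute at least $\tau(L)-2\langle F^>,G(u)\rangle$. We have
$$\langle B(1),d_i\rangle=H\int_{I_i}\big(t^{2H-1}+(1-t)^{2H-1}\big)\,dt\in\Big[\frac1{2N},\frac2N\Big].$$
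Since $\xi_i$ is a unit vector orthogonal to $\mathcal K_i$,
$$\|\Pi_iB(1)\|^2\le1-\langle B(1),\xi_i\rangle^2\le e^{-\varepsilon/4}.$$
By (2.1) and (2.2),
$$\langle F^>,\theta_id_i\rangle=\langle B(1),d_i\rangle\Big\langle\sum_{n>L}nc_n(\Pi_iB(1))^{\diamond(n-1)},\;\theta_i\Big\rangle.$$
Under the position limit it follows that
$$|\langle F^>,G(u)\rangle|\le2N^\kappa e^{-(L-1)\varepsilon/8}\Big(\sum_nna_n\Big)^{1/2}=O(N^{\kappa-C_2/8}).$$
For $C_2=8(\kappa+2)$ this is $o(1/N)$. Add the low and high contributions, and let $n_0\to\infty$. $\square$

**Corollary 5.2** *If $\tau(x)=O(x^{-1/(2-2H)})$ as $x\to\infty$, then $NV_N\to\Lambda$ and $NV_N^\infty\to\Lambda$.*

**Proof** Since $1/(2-2H)>1$, condition (5.1) holds. Also $\tau(C_1L_N)=o(1/N)$. $\square$

The exponent is sharp for $V_N$. If $\tau(x)\asymp x^{-a}$ with $1<a<1/(2-2H)$, then (5.4) gives $V_N\asymp L_N^{-a}$, so $NV_N\to\infty$.

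**Remark** The Wick–Itô hedge of $F$ is $u(t)=\sum_nnc_nB(t)^{\diamond(n-1)}$, and $D_t^\phi B(t)=h(t)$. Let $\mathcal R_t$ be generated by the elements of $\mathcal H$ that are uncorrelated with all increments in $[t,1]$. By (2.2),
$$\Lambda=v_H\int_0^1\mathbb E\Big[\big(\mathbb E[D_t^\phi u(t)\mid\mathcal R_t]\big)^2\Big]\,dt.$$
So the trace appearing in [BHØS, (2.3) and (5.11)] determines the cost, in variance, of realizing a Wick gain by forecast-free trading.

## 6 The European call

As an application, take $g(x)=(x-K)^+$ with $K\in\mathbb R$. Let $\varphi$ be the standard normal density and $\mathrm{He}_n$ the monic Hermite polynomials, so that $B(1)^{\diamond n}=\mathrm{He}_n(B(1))$. Two integrations by parts give
$$a_n=\frac{\varphi(K)^2\,\mathrm{He}_{n-2}(K)^2}{n!},\qquad n\ge2.$$
The Hermite asymptotics in [Sz, Section 8.22] state that, for some $C_K>0$,
$$\frac{\mathrm{He}_n(K)^2}{n!}=C_K\,n^{-1/2}\Big(\cos^2\big(K\sqrt n-\tfrac{n\pi}2\big)+o(1)\Big).$$
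Consecutive squared cosines add up to $1+o(1)$, so $a_n+a_{n+1}\asymp n^{-5/2}$. Hence (5.1) holds for $1<\alpha<\frac32$, and $\tau(x)\asymp x^{-3/2}$. Both tails in (5.4) therefore have order $N^{-3(1-H)}(\log N)^{-3/2}$. This is $o(1/N)$ if $H\le\frac23$, and it dominates $1/N$ otherwise. Finally, Mehler's formula gives
$$\sum_{n\ge2}n(n-1)\,a_n\,r^{n-2}=\frac{e^{-K^2/(1+r)}}{2\pi\sqrt{1-r^2}},\qquad0\le r<1.$$
Combining these facts with Theorem 5.1, we obtain the following result.

**Theorem 6.1 (The transition at $H=\frac23$)** *Let $F=(B(1)-K)^+$, and let $v_H$ and $r$ be given by (4.2) and (4.3).*

a) *If $\frac12<H\le\frac23$, then*
$$\lim_{N\to\infty}NV_N=\lim_{N\to\infty}NV_N^\infty=\frac{v_HH^2}{2\pi}\int_0^1\frac{t^{4H-2}}{\sqrt{1-r(t)^2}}\exp\Big(-\frac{K^2}{1+r(t)}\Big)\,dt.$$

b) *If $\frac23<H<1$, then for every $\kappa>0$ in (5.2),*
$$V_N\asymp N^{-3(1-H)}(\log N)^{-3/2}.$$

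**Remark** The position limit is needed only for the tail term in the lower bound of (5.4). We do not know whether b) also holds for $V_N^\infty$.
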